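\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\stmt}[1]{\par\medskip\noindent #1\ }

\title{A Short Existence Proof for Penalized Likelihood Regression with
Randomized Covariates under the Null Space Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariates are known only through their distributions, the penalized
likelihood of an exponential family regression in a reproducing kernel
Hilbert space need not be convex. Ma, Dai, Klein, Klein, Lee and Wahba (2010)
showed that it has a minimizer if some exactly observed subjects have a unique
maximum likelihood fit in the null space of the penalty. We give a short proof
in their setting, where the log-densities are bounded above in the natural
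parameter and the penalty is the distance, or squared distance, from a finite
dimensional null space. Their coercivity argument, with its limiting directions
and case analysis, is replaced by one inequality, obtained by adding up tangent
lines and applying the score equation. The same inequality gives existence
without any exactly observed subject, provided that the null space condition
holds for almost every draw of the covariates.
\end{abstract}

\noindent\emph{Keywords and phrases:} Penalized likelihood, reproducing kernel
Hilbert space, randomized covariates, existence of estimates, score equation.

\tableofcontents

\section{Introduction}

\subsection{Penalized likelihood regression with randomized covariates}

We consider independent responses $y_1,\dots,y_n$ from an exponential family
whose natural parameter is an unknown function $f$ of a covariate
$x\in\mathscr{T}$. Thus
\begin{equation}\label{den}
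p(y_i|x,f)=e^{l_i(f(x))},\qquad l_i(t)=y_it-b(t)+c(y_i),\quad t\in\R,
\end{equation}
where the cumulant function $b$ is strictly convex. As the logarithm of a
Laplace transform, $b$ is also differentiable. The function $f$ is sought in a
reproducing kernel Hilbert space (RKHS) $\Hs$ on the arbitrary set
$\mathscr{T}$, with kernel $K$. Its roughness is measured by a penalty $J$ whose
null space $\Hs_0$ has finite dimension. Wahba (1990)\cite{Wahba} and Gu
(2002)\cite{Gu} give the background.

In the model of Ma, Dai, Klein, Klein, Lee and Wahba (2010)\cite{Ma}, the
covariate of subject $i$ is described by a probability space
$(\mathcal{X}_i,\mathcal{F}_i,P_i)$ with $\mathcal{X}_i\subseteq\mathscr{T}$.
The subject is \textbf{exactly observed} if this space is a single point $x_i$.
For $\lambda>0$, the estimate is defined by minimizing
\begin{equation}\label{plk}
I^R_\lambda(f)=-\frac1n\sum_{i=1}^n\log\int_{\mathcal{X}_i}e^{l_i(f(x))}\,dP_i(x)
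+\frac{\lambda}{2}J(f)
\end{equation}
over the set $\Hs_B$ of those $f\in\Hs$ that are measurable on every
$(\mathcal{X}_i,\mathcal{F}_i)$. The main theorem of \cite{Ma}, Theorem 2.2
there, says that the minimum is attained under a null space condition on the
exactly observed subjects. Our purpose is to prove that theorem more simply.

\subsection{Existence of the estimate and related problems}

For a continuous, strictly convex loss, Gu and Qiu (1993)\cite{GuQiu} deduced
the existence of a penalized estimate from the existence of a fit in $\Hs_0$.
The integrals in (\ref{plk}) destroy convexity. Kalogridis
(2026)\cite{Kalogridis} allows nonconvex losses, with exact covariates, but
penalizes the whole norm, so that minimizing sequences are automatically
bounded. For (\ref{plk}) the difficulty is to bound the unpenalized component
of such a sequence.

The usual method is to study the directions along which the sequence could
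escape to infinity; see Baiocchi, Buttazzo, Gastaldi and Tomarelli
(1988)\cite{BBGT} and Auslender (1996)\cite{Auslender} for general theories.
The proof in \cite{Ma} is of this kind. It sorts the $l_i$ into three types by
their tails, extracts a limiting direction from the unit sphere of $\Hs_0$,
and finds the sign of that direction at each exact covariate by contradiction.
A second contradiction gives coercivity on $\Hs_0$. This is then carried over
to the full space in two further cases, one of which needs the coercivity to be
uniform under bounded perturbations.

We use none of these steps. The residuals of the fit in $\Hs_0$ are orthogonal
to $\Hs_0$, so subtracting them from the responses leaves the likelihood on
$\Hs_0$ unchanged up to a constant factor. After the subtraction, each
log-density falls at least linearly in \emph{both} directions, whatever its
tails were before. The required bound then follows by addition.

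The idea of shifting the responses by a vector orthogonal to the model is not
new. It underlies the existence criterion of Haberman (1973)\cite{Haberman} for
log-linear models, and Ali and Tibshirani (2019)\cite{Ali}, Section 4.3, give
related conditions for finite dimensional convex problems with generalized
lasso penalties. Our contribution is to turn it into a bound on the whole RKHS
that settles the nonconvex problem (\ref{plk}). The final passage to a weak
limit is the standard one, also used in \cite{Ma} and \cite{Kalogridis}, and we
write it out in full.

\subsection{Outline of paper}

Section 2 states the theorem and derives it from a single lemma, which is proved
in Appendix A. These two proofs make up the entire argument. Section 3 weakens
the null space condition, and Section 4 contains closing comments. Appendix B
discusses the standing conventions.

\section{Existence of the estimate (null space condition)}

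Throughout, $f=g+h$ denotes the orthogonal decomposition of $f\in\Hs$, with
$g\in\Hs_0$ and $h\perp\Hs_0$. We keep the two conventions under which the
proofs in Appendix A of \cite{Ma} are carried out:
\begin{itemize}
\item[(C1)] the penalty is $J(f)=\|h\|^2$, or else $J(f)=\|h\|$;
\item[(C2)] each $l_i$ is bounded above on $\R$.
\end{itemize}
Appendix B shows that any equivalent seminorm may replace $\|h\|$ in (C1), and
that (C2) holds with probability one. Subtracting a constant from $l_i$ only
shifts (\ref{plk}) by a constant, so we take $l_i\le0$. Each integral in
(\ref{plk}) then lies in $(0,1]$. Hence $I^R_\lambda$ is a sum of finite
nonnegative terms on $\Hs_B$, a set which contains $0$.

After renumbering the subjects, the hypothesis of \cite{Ma} reads as follows.

\stmt{ASSUMPTION A.1 (Null space condition).} For some $s\le n$, subjects
$1,\dots,s$ are exactly observed, and the restriction to $\Hs_0$ of
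\begin{equation}\label{L}
L(f)=\sum_{i=1}^s l_i(f(x_i))
\end{equation}
attains its maximum at exactly one point.

\stmt{THEOREM 2.1 (Ma et al.\ \cite{Ma}).} \emph{Assume (C1), (C2) and A.1.
For every $\lambda>0$, the functional $I^R_\lambda$ attains its infimum over
$\Hs_B$.}
\medskip

The penalty controls $h$. The following lemma, proved in Appendix A, shows that
$L$ then controls $g$.

\stmt{LEMMA 2.2.} \emph{Let $x_1,\dots,x_s\in\mathscr{T}$ be points for which
(\ref{L}) has exactly one maximizer in $\Hs_0$. Then there are constants
$\delta>0$ and $C<\infty$ such that}
\begin{equation}\label{key}
L(f)\le C(1+\|h\|)-\delta\|g\|\qquad\text{for all } f=g+h\in\Hs .
\end{equation}

\stmt{\textbf{Proof of Theorem 2.1.}} Let $f_k=g_k+h_k$ be a minimizing
sequence in $\Hs_B$. Dropping the terms with $i>s$ from (\ref{plk}) gives
\[
nI^R_\lambda(f_k)\ \ge\ -L(f_k)+\frac{n\lambda}{2}J(f_k).
\]
Both terms on the right are nonnegative, so $L(f_k)$ and $\|h_k\|$ are bounded.
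By (\ref{key}), so is $\|g_k\|$.

A bounded sequence in a Hilbert space has a weakly convergent subsequence, so we
may suppose that $f_k$ converges weakly to some $f_\lambda=g_\lambda+h_\lambda$.
Then $f_k(x)=\langle f_k,K(\cdot,x)\rangle\to f_\lambda(x)$ for every $x$.
Pointwise limits preserve measurability, so $f_\lambda\in\Hs_B$. By bounded
convergence, each integral in (\ref{plk}) tends to its value at $f_\lambda$,
which is positive. Finally,
\[
\|h_\lambda\|^2=\lim_k\langle f_k,h_\lambda\rangle
=\lim_k\langle h_k,h_\lambda\rangle\le\|h_\lambda\|\liminf_k\|h_k\|,
\]
so $J(f_\lambda)\le\liminf_kJ(f_k)$. Therefore
$I^R_\lambda(f_\lambda)\le\lim_kI^R_\lambda(f_k)=\inf_{\Hs_B}I^R_\lambda$.
\hfill$\Box$

\section{Existence of the estimate (no exact covariates required)}

If $\Hs_0\ne\{0\}$ and every covariate is measured with error, A.1 cannot hold.
Lemma 2.2, however, can be applied to each possible value of the covariates.
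Write $P=P_1\times\cdots\times P_n$.

\stmt{ASSUMPTION B.1.} For $P$-almost every $(x_1,\dots,x_n)$ there is a set
$S\subseteq\{1,\dots,n\}$, which may depend on that point, such that
$\sum_{i\in S}l_i(g(x_i))$ has exactly one maximizer $g\in\Hs_0$.
\medskip

A.1 implies B.1, with $S=\{1,\dots,s\}$.

\stmt{THEOREM 3.1.} \emph{Assume (C1), (C2) and B.1. For every $\lambda>0$, the
functional $I^R_\lambda$ attains its infimum over $\Hs_B$.}
\medskip

The proof is in Appendix A. As an example, take Poisson responses and the cubic
spline penalty on $[0,1]$, for which $\Hs_0$ consists of the affine functions.
Suppose that $y_1,y_2>0$, that the $P_i$ are Borel measures, and that $P_1$ has
no atoms. Almost surely $x_1\ne x_2$, and then the line through
$(x_1,\log y_1)$ and $(x_2,\log y_2)$ is the only maximizer for $S=\{1,2\}$.
So the estimate exists even if no covariate is known exactly.

\stmt{\textbf{Remark 1}} \emph{Let $\Hs_0$ be the space of constant functions.
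The derivative of $\sum_{i=1}^nl_i(t)$ is $n(\bar y-b'(t))$, so B.1 holds
whenever the mean response $\bar y$ lies in $b'(\R)$. The comment following
Theorem 2.2 of \cite{Ma}, that an estimate always exists for this null space,
needs a proviso of this kind. If all responses are Bernoulli and equal to $1$,
then $I^R_\lambda(f+1)<I^R_\lambda(f)$ for every $f\in\Hs_B$. The theorem itself
is not affected.}

\section{Concluding remarks}

The null space condition enters the proof through two linear facts. Existence of
the fit in $\Hs_0$ makes its residuals orthogonal to $\Hs_0$. Uniqueness of the
fit makes evaluation at the exact covariates injective on $\Hs_0$. Together with
two tangent lines for each exact subject, these facts give (\ref{key}) on all of
$\Hs$ at once. Beyond elementary calculus, we have used only the equivalence of
norms in finite dimensions, weak sequential compactness of bounded sets, and
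bounded convergence. We make no claim about uniqueness of the minimizer, or
about the models of \cite{Ma} in which the covariate distributions contain
unknown parameters.

\appendix

\section{Technical proofs}

\noindent\textbf{Proof of Lemma 2.2.} Let $g_0$ be the maximizer of $L$ in
$\Hs_0$. For $i\le s$, put $t_i=g_0(x_i)$ and let
$r_i=l_i'(t_i)=y_i-b'(t_i)$ be the residual. Since $l_i'$ is strictly
decreasing, there is an $\varepsilon>0$ with
\[
l_i'(t_i+1)\le r_i-\varepsilon,\qquad l_i'(t_i-1)\ge r_i+\varepsilon,
\qquad i=1,\dots,s.
\]
A concave function lies below its tangent lines. Use the tangent at $t_i+1$ for
$t\ge0$ and the tangent at $t_i-1$ for $t\le0$. If $C_0$ bounds the intercepts
of these lines, then
\[
l_i(t)\le C_0+r_it-\varepsilon|t|,\qquad t\in\R .
\]
Substituting $t=g(x_i)+h(x_i)$ and adding, we obtain
\begin{equation}\label{sum}
L(f)\le sC_0+\sum_{i=1}^s r_i\,g(x_i)-\varepsilon\sum_{i=1}^s|g(x_i)|
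+\sum_{i=1}^s(|r_i|+\varepsilon)\,|h(x_i)| .
\end{equation}
The first sum is zero, because it is the derivative of
$\tau\mapsto L(g_0+\tau g)$ at its maximum $\tau=0$. This is the score equation.
The second sum is a norm on $\Hs_0$: if it vanishes, then $g_0+g$ is also a
maximizer, so $g=0$. As $\Hs_0$ has finite dimension, this sum is at least a
fixed positive multiple of $\|g\|$. The third sum is at most a fixed multiple of
$\|h\|$, because $|h(x_i)|\le K(x_i,x_i)^{1/2}\|h\|$. Thus (\ref{sum}) gives
(\ref{key}). \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem 3.1.} Let $f_k=g_k+h_k$ be a minimizing
sequence in $\Hs_B$. As before, the penalty bounds $\|h_k\|$. Suppose that
$\|g_k\|\to\infty$ along a subsequence. Fix a point $(x_1,\dots,x_n)$ as in B.1
and apply Lemma 2.2 to the subjects in $S$. Along the subsequence,
$\sum_{i\in S}l_i(f_k(x_i))\to-\infty$. Since every $l_i\le0$, the functions
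$\prod_{i=1}^ne^{l_i(f_k(x_i))}$ are bounded by $1$ and tend to $0$ almost
everywhere. Fubini's theorem and bounded convergence give
\[
e^{-nI^R_\lambda(f_k)}\le\int\prod_{i=1}^ne^{l_i(f_k(x_i))}\,dP\longrightarrow0,
\]
which is impossible for a minimizing sequence. So $f_k$ is bounded, and the
second paragraph of the proof of Theorem 2.1 applies unchanged. \hfill$\Box$

\section{The standing conventions}

\noindent\textbf{The penalty.} Theorems 2.1 and 3.1 also hold for $J=q^2$ or
$J=q$, where $q$ is any seminorm satisfying $a\|h\|\le q(f)\le A\|h\|$ with
constants $a,A>0$. The penalty was used in two places. It bounded $\|h_k\|$,
which it still does. It also satisfied $J(f_\lambda)\le\liminf_kJ(f_k)$. To
check this, use the Hahn--Banach theorem to choose a linear functional $\varphi$
with $|\varphi|\le q$ and $\varphi(f_\lambda)=q(f_\lambda)$. Then $\varphi$ is
continuous, so $q(f_\lambda)=\lim_k\varphi(f_k)\le\liminf_kq(f_k)$.

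Some such link between $J$ and the norm of $\Hs$ is needed for the theorem to be
true. Let $\Hs$ be the first order Sobolev space on $[0,1]$ and let
$J(f)=\int_0^1f^2$, so that $\Hs_0=\{0\}$. Take a single Bernoulli response
$y_1=1$, observed exactly at $x_1=0$. Then A.1 holds trivially, and
\[
I^R_\lambda(f)=\log\bigl(1+e^{-f(0)}\bigr)+\frac\lambda2\int_0^1f^2>0 .
\]
At $f_k(x)=k\max(1-k^3x,0)$ this equals $\log(1+e^{-k})+\lambda/(6k)$, which
tends to $0$. So the infimum is not attained.

\medskip
\noindent\textbf{The log-densities.} For discrete responses, such as binomial or
Poisson counts, (C2) holds because $e^{l_i(t)}$ is a probability. In general,
let $\nu$ be $e^{c(y)}$ times the measure that dominates the family (\ref{den}).
For every $t\in\R$,
\[
e^{b(t)-y_it}=\int e^{t(y-y_i)}\,d\nu(y)
\ge\min\bigl\{\nu((-\infty,y_i]),\ \nu([y_i,\infty))\bigr\}.
\]
The right side does not depend on $t$ and is positive for $\nu$-almost every
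$y_i$. Hence (C2) holds with probability one under the model.

\end{document}
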